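# Tropical Rank and the Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that for every fixed $r$ a Hamiltonian circuit of the largest weight can be found in $O(n^3\log n)$ arithmetic operations if the $n\times n$ matrix of weights has tropical (max-plus) rank at most $r$. Only the implied constant depends on $r$, and no factorization of the matrix is needed. For the same matrices local search is exact: there is a $k=k(r)$ such that a circuit which cannot be improved by changing at most $k$ edges is optimal. Both results also hold for symmetric matrices in which no $r+1$ disjoint edges form the unique heaviest matching of their endpoints. In particular, they apply to longest circuits in metric spaces whose tight span has bounded dimension. Conversely, a rank function with the usual monotonicity, invariance and subadditivity properties guarantees exact local search only if it bounds the tropical rank.

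**Key words:** Traveling Salesman Problem, tropical rank, tight span, local search, fixed-parameter tractability

## 1. Introduction

Let $W=(w_{ij})$ be a real $n\times n$ matrix, $n\ge 3$. The Traveling Salesman Problem asks for a Hamiltonian circuit of the largest weight, that is, for a permutation $g$ with a single cycle which maximizes $\sum_i w_{i,g(i)}$. The weights may have any sign, so minimization is included. We measure complexity by the number of arithmetic operations and comparisons.

Barvinok [2] showed that the permanent and its Hamiltonian analogue are easy to compute for matrices of fixed rank. He then looked for the corresponding notion of rank for the Traveling Salesman Problem. He proposed the *combinatorial rank*, now called the Barvinok rank, which is the least $r$ such that

$$w_{ij}=\max\{h_i^s+v_j^s:\ s=1,\dots,r\}$$

for some vectors $h^s,v^s$. Given such a representation, suitably centered, he obtained an approximation scheme. Exact algorithms followed in [3, 4], in particular one of complexity $O(n^{f-2}\log n)$ for longest circuits in a polyhedral norm with $f$ facets. These algorithms start from the representation. This is a real restriction, since Shitov [17] proved that it is NP-hard to decide whether the combinatorial rank is at most 8.

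We show that a much weaker condition on the rank suffices, and that it is in a precise sense the weakest possible.

A square matrix is *tropically nonsingular* if its maximum weight assignment problem has a unique solution. The *tropical rank* $\operatorname{trop}W$ is the largest order of a tropically nonsingular submatrix of $W$. It never exceeds the combinatorial rank, while matrices of tropical rank 2 can have arbitrarily large combinatorial rank [7].

For symmetric matrices we use a still smaller parameter. Call a matching *rigid* if it is the unique heaviest perfect matching of the set of its endpoints. The *matching rank* $\operatorname{mr}W$ is the largest number of edges in a rigid matching. Clearly $\operatorname{mr}W\le\operatorname{trop}W$. For fixed $r$, the conditions $\operatorname{trop}W\le r$ and $\operatorname{mr}W\le r$ can be tested in polynomial time directly from the definitions.

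**(1.1) Theorem.** *Let us fix $r\in\mathbb N$. There is an algorithm which computes a Hamiltonian circuit of the largest weight, using $O(n^3\log n)$ operations, for any $n\times n$ matrix $W$ such that either*

*(a) $\operatorname{trop}W\le r$, or*

*(b) $W$ is symmetric and $\operatorname{mr}W\le r$.*

*The implied constant is a computable function of $r$. If $W$ is rational, all the numbers in the algorithm have polynomial size.*

As far as we know, polynomial solvability was not known even for matrices of bounded combinatorial rank given without a representation.

A Hamiltonian circuit is *$k$-optimal* if no heavier circuit can be obtained from it by replacing at most $k$ edges. Edges are directed in case (a) and undirected in case (b).

**(1.2) Theorem.** *For every $r$ there is a $k$ such that, for every matrix $W$ of any order satisfying (a) or (b), every $k$-optimal Hamiltonian circuit has the largest weight.*

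For general matrices no constant $k$ has this property [13].

The third result is a converse. By a *rank function* we mean a function $\rho$ from real square matrices to non-negative integers with two properties. First, $\rho$ does not increase when we pass to a square submatrix, permute the rows or the columns, or add a constant to a row or a column. Second, $\rho(\max\{A,B\})\le\rho(A)+\rho(B)$, where the maximum is taken entrywise. All three ranks studied in [7] have these properties.

**(1.3) Theorem.** *Let $\rho$ be a rank function, and suppose that the matrices with $\rho\le r$ have unbounded tropical rank. Then for every $k$ some matrix with $\rho\le 2r$ has a $k$-optimal circuit which is not optimal. If, in addition, a tropically nonsingular rational $n\times n$ matrix with $\rho\le r$ can be computed in time polynomial in $n$, then the Traveling Salesman Problem is NP-hard for matrices with $\rho\le2r$.*

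Case (b) covers several classes of quite different origin. Recall that the *tight span* of a finite metric space is the polyhedral complex of pointwise minimal functions $f$ satisfying $f(x)+f(y)\ge\operatorname{dist}(x,y)$ for all $x,y$ [8].

**(1.4) Corollary.** *For every fixed $d$, each of the following problems can be solved in $O(n^3\log n)$ operations from its matrix alone, and for some $k=k(d)$ every $k$-optimal circuit is optimal:*

*(i) the longest circuit in a metric space whose tight span has dimension at most $d$;*

*(ii) the longest circuit for a sum of $d$ tree metrics;*

*(iii) the shortest circuit for symmetric costs such that the pairs of smallest cost form a graph with independence number at most $d$, the other costs being arbitrary.*

Part (i) includes finite subsets of a fixed polyhedral normed space [6, Section 4], so it is a coordinate-free extension of the polynomial solvability theorem of [3, 4]. By a theorem of Lang [11] it also includes the word metric of any fixed hyperbolic group. For another intrinsic dimension, the doubling dimension, there is an approximation scheme [16], but the exact problem is NP-hard already in Euclidean 3-space [3].

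Part (iii) contains the theorem of Fomin, Golovach, Jedličková, Kratochvíl, Sagunov and Simonov [9] that Hamiltonicity is fixed-parameter tractable in the independence number. Their dependence on the parameter is much better than ours, and they also treat other unweighted problems.

Our approach is combinatorial. As in the patching method of Gilmore and Gomory [10], we start from an optimal solution of the matching relaxation. The main step is a proximity theorem, similar in spirit to those of integer programming [5]: once this solution has been patched to a bounded number of cycles, some optimal circuit differs from it in a bounded number of edges.

In Section 2 we put cases (a) and (b) into one framework. In Section 3 we show that among many edges of a locally optimal solution some two can be exchanged without loss. In Section 4 we use such exchanges to reconnect a solution after a small modification. In Section 5 we prove the proximity theorem and Theorem 1.2. In Section 6 we prove Theorem 1.1, using the color-coding method of [1]. Corollary 1.4 and Theorem 1.3 are proved in Sections 7 and 8.

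**(1.5) Notation.** We write $xy$ for the edge $\{x,y\}$. For a matching $N$ we denote by $N(x)$ the partner of $x$ and by $w(N)$ the total weight.

## 2. Preliminaries. Ports and Tours

An *instance* consists of a set of $2n$ *ports*, a real weight $w(xy)$ for every pair of distinct ports, and a perfect matching $I$ of the ports. The pairs of $I$ are called *cities*.

We regard a perfect matching $N$ of the ports also as a 2-regular multigraph on the cities, in which the edge $xy$ joins the city of $x$ to the city of $y$. Loops are allowed. The *cycles* of $N$ are the components of this multigraph, and $\operatorname{cyc}N$ is their number. We call $N$ a *tour* if $\operatorname{cyc}N=1$. A tour $N$ is *$k$-optimal* if there is no heavier tour $N'$ with $|N\setminus N'|\le k$.

Rigid matchings and the matching rank of an instance are defined as before. A subset of a rigid matching is rigid. Two disjoint edges are *exchangeable* if they do not form a rigid matching. To *exchange* them is to replace them by another pairing of their four ports of at least the same weight. An exchange of two edges from different cycles merges these cycles into one.

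**(2.1) Reduction to an instance.** In case (a), give each vertex $i$ two ports $i^+,i^-$, which form a city. Put $w(i^+j^-)=w_{ij}$. Give every pair of ports of equal sign the weight $-2n\max|w_{ij}|-1$. The tours without such pairs are exactly the directed Hamiltonian circuits, and they are heavier than all the other tours. A rigid matching has at most one edge of type $++$, at most one of type $--$, and at most $r$ of type $+-$. So the instance has matching rank at most $r+2$.

In case (b), give each vertex two ports. A port of $i$ and a port of $j\ne i$ are joined with weight $w_{ij}$. The two ports of one vertex are joined with weight $\min_{i\neq j}w_{ij}$. Every tour projects to a Hamiltonian circuit of the same weight, and every circuit arises in this way. Two loops are exchangeable, so a rigid matching has at most one loop. Its other edges form a multigraph of degree at most 2. At least a third of them are therefore pairwise vertex-disjoint, and these form a rigid matching of $W$. So the instance has matching rank at most $3r+1$.

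In both cases a $k$-optimal circuit gives a $k$-optimal tour. Hence it suffices to prove Theorems 1.1 and 1.2 for tours in instances of bounded matching rank.

**(2.2) Contraction.** Let $C$ be a proper subset of a tour. The graph $I\cup C$ on the ports consists of paths. To *contract* $C$, we delete the ports covered by $C$ and declare the two ends of each path to be a city. Perfect matchings of the new instance correspond to perfect matchings of the old one which contain $C$. This correspondence preserves the number of cycles and shifts the weight by a constant. The matching rank does not increase.

## 3. Exchangeable Edges

A perfect matching is called *$t$-flexible* if among any $t$ of its edges some two are exchangeable.

**(3.1) Lemma.** *For every $r\geq 1$ there is a number $t=t(r)\ge2$ with the following property. In an instance of matching rank at most $r$, every perfect matching of maximum weight and every $4r^2$-optimal tour is $t$-flexible.*

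*Proof.* Take $t$ edges $e_i=a_ib_i$ of the given matching. If it is a tour, choose the notation so that the tour passes through $a_1,b_1,a_2,b_2,\dots$ in this order.

A *pattern* of size $l$ is a perfect matching of the symbols $a_1,b_1,\dots,a_l,b_l$. We apply it to an $l$-element set $S$ of indices through the increasing bijection $\{1,\dots,l\}\to S$. Its *gain* on $S$ is the weight of the resulting matching minus $\sum_{i\in S}w(e_i)$. A pattern of size $l\ge2$ is *cyclic* if together with the pairs $a_pb_p$ it forms a single cycle. Every pattern splits into cyclic patterns and unchanged pairs, and the gains of the parts add up.

If $t$ is large enough, Ramsey's theorem gives a set $U$ of $4r^2$ indices such that, for each pattern of size $l\le2r$, the sign ($+$, $0$ or $-$) of the gain is the same on all $l$-subsets of $U$. From now on we use only indices from $U$.

First we show that no pattern of size at most $2r$ has positive gain. This is clear for a matching of maximum weight. For a tour, suppose that a cyclic pattern of size $l\le2r$ has positive gain. Following its cycle, write its edges as $x_py_{\pi(p)}$, where $\{x_p,y_p\}=\{a_p,b_p\}$ and $\pi$ is a cyclic permutation of $\{1,\dots,l\}$.

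Split $l^2$ indices into $l$ consecutive blocks of $l$ indices. The edges of block $p$ span an arc of the tour. Direct this arc forward if $x_p=a_p$ and backward otherwise. Denote the edges of the block, in this direction, by $x_{p,1}y_{p,1},\dots,x_{p,l}y_{p,l}$. For each $s=1,\dots,l$ apply the pattern to the set formed by the $s$-th edges of the blocks.

In the new matching, the path starting at $x_{p,1}$ jumps to $y_{\pi(p),1}$, follows the old tour to $x_{\pi(p),2}$, jumps to $y_{\pi^2(p),2}$, and so on. It ends at $y_{\pi^l(p),l}=y_{p,l}$. These $l$ paths have the same ends as the old arcs, and together they use all the pieces into which the arcs were cut. So we have obtained a heavier tour by changing $l^2\le4r^2$ edges, a contradiction.

Next, $r+1$ edges do not form a rigid matching. Hence some cyclic pattern $P$ of size $l\le r+1$ has non-negative gain. If $P$ has an edge $f=a_pa_q$, then it also has an edge $f'=b_{p'}b_{q'}$; we take $p<q$ and $p'<q'$. Otherwise all edges of $P$ join an $a$ to a $b$, and we take $f=a_pb_q$ and $f'=b_{p'}a_{q'}$ with $p=p'=1$.

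Choose $l$-subsets $S,S'$ of $U$ with $S\cap S'=\{i,j\}$, such that $i,j$ are the $p$-th and $q$-th elements of $S$ and the $p'$-th and $q'$-th elements of $S'$. This requires $2l-2\le 2r$ indices. Apply $P$ to $S$ and to $S'$. The edge $f$ of the first copy and the edge $f'$ of the second copy form a new pairing of the ports of $e_i,e_j$. The remaining edges of the two copies form a perfect matching $Q$ of the ports indexed by $S\cup S'$. Therefore

$$0\le \operatorname{gain}(P,S)+\operatorname{gain}(P,S')=\operatorname{gain}(Q,S\cup S')+w(f)+w(f')-w(e_i)-w(e_j).$$

The gain of $Q$ is not positive, so $e_i$ and $e_j$ are exchangeable. $\square$

## 4. Repairing a Matching

A small change of a perfect matching $M$ may create new cycles. We show that if $M$ is flexible then, away from a bounded set of edges, the connection provided by a removed part of $M$ can be restored at no cost.

**(4.1) Definitions.** Let $M$ and $N$ be perfect matchings, and let $F\subset M$ contain an edge of every cycle of $M$. A *run* of $N$ is a connected component of the edge set $M\setminus N$ in the multigraph $M$. A run is *free* if it contains no edge of $F$. Thus a free run is a path.

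A city is *active* for $N$ if it is incident with an edge of $M\cap N$. The ends of a free run are active. We denote by $N^+$ the multigraph obtained from $N$ by adding, for each free run, an edge between its ends.

**(4.2) Lemma.** *Let us fix $t$ and $k$. Let $M$ be a $t$-flexible perfect matching with at most $t$ cycles. Then there is a set $F\subset M$, meeting every cycle and of size bounded in terms of $t$ and $k$, with the following property. For every perfect matching $N$ with $|M\setminus N|\le k$ there is a perfect matching $N'$ such that*

$$w(N')\ge w(N),\qquad N\setminus M\subset N',\qquad |M\setminus N'|\le 5k,$$

*and $\operatorname{cyc}N'$ is at most the number of components of $N^+$. Both $F$ and $N'$ can be computed in $O(n)$ operations.*

*Proof.* Direct each cycle of $M$. A *stretch* is a path of $M$ with at least one and at most $3k$ edges. Two edge-disjoint stretches of equal length are *twins* if, for every $i$, their $i$-th edges are exchangeable.

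A family of pairwise edge-disjoint stretches without twins has bounded size. Indeed, color each pair of its stretches of a given length by an index $i$ for which the $i$-th edges are not exchangeable. By flexibility there is no monochromatic set of $t$ stretches, so Ramsey's theorem gives the bound.

Construct greedily $2k$ such families $\mathcal A_1,\dots,\mathcal A_{2k}$, each maximal under inclusion among the families which use no edge of the previous ones. Let $F_0$ consist of the edges of all these stretches and of one edge from each cycle. By maximality, a stretch which avoids $F_0$ has a twin in every $\mathcal A_j$. Let $F$ consist of $F_0$ and the edges of $M$ which share a city with an edge of $F_0$.

Given $N$, let $B$ consist of the edges of the free runs and the edges of $M$ which share a city with them. Then $|B|\le3k$ and $B\cap F_0=\emptyset$. So $B$ has at most $k$ components, and they are stretches. Each component has $2k$ edge-disjoint twins, one from each family, and at most $k$ of these meet $M\setminus N$. Hence we can assign to the components twins which lie in $N$ and come from different families.

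For $e\in B\cap N$ let $e^*$ be the corresponding edge of the assigned twin. We get at most $2k$ disjoint exchangeable pairs $\{e,e^*\}\subset M\cap N$. Consider the auxiliary graph whose vertices are the cycles of $N$ and in which each pair joins the cycle of $e$ to the cycle of $e^*$. Choose a spanning forest of this graph and exchange the pairs of the forest. Every exchange merges two cycles. The resulting matching $N'$ satisfies the three displayed conditions, and it has one cycle for each component of the auxiliary graph.

The two ends of a free run are incident with edges $e_1,e_2\in B\cap N$ from the same component of $B$. The edges $e_1^*,e_2^*$ lie in one twin, and hence in one cycle of $N$. So the two ends lie in one cycle of $N'$. This proves the bound on $\operatorname{cyc}N'$. The complexity estimate holds because there are $O(n)$ stretches and each is compared with boundedly many others. $\square$

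**(4.3) Corollary.** *Suppose, in addition, that $M\setminus N$ avoids $F$ and that every cycle of $N$ contains an edge of $M$. Then $\operatorname{cyc}N'\le\operatorname{cyc}M$.*

*Proof.* All runs are free, so the active cities of any one cycle of $M$ are connected in $N^+$. Every cycle of $N$ contains an active city. $\square$

## 5. Proximity and Local Search

The next lemma is the central step of the paper.

**(5.1) Lemma.** *For every $t\ge2$ there is a number $K(t)$ with the following property. Let $H$ and $M$ be $t$-flexible perfect matchings without common edges, each having at most $t$ cycles, in an instance with $n>K(t)$ cities. Then there are perfect matchings $H'$ and $M'$, each containing an edge of $M$, such that*

$$\operatorname{cyc}H'\le\operatorname{cyc}H,\qquad \operatorname{cyc}M'\le\operatorname{cyc}M,\qquad w(H')+w(M')\ge w(H)+w(M).$$

*Proof.* Put $T=12t$ and $k=6T$. Let $F_H\subset H$ and $F_M\subset M$ be the sets given by Lemma 4.2. We will construct perfect matchings $H_1,M_1$ with the following properties.

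(5.1.1) $w(H_1)+w(M_1)\ge w(H)+w(M)$, and $H_1$ contains an edge of $M$.

(5.1.2) The sets $H\setminus H_1$ and $M\setminus M_1$ have at most $k$ edges each, and they avoid $F_H$ and $F_M$ respectively.

(5.1.3) Every cycle of $H_1$ contains an edge of $H$, and every cycle of $M_1$ contains an edge of $M$.

This suffices. We repair $H_1$ with respect to $H$, and $M_1$ with respect to $M$, by Lemma 4.2 and Corollary 4.3. The resulting $H'$ contains $H_1\setminus H$ and hence an edge of $M$. The resulting $M'$ contains an edge of $M$ as soon as $n>5k$.

*Step 1. Windows.* The *window* of a port $a_0$ is the sequence

$$a_0,b_0,a_1,b_1,\dots,a_{2T},b_{2T},\qquad\text{where } b_i=H(a_i),\quad a_{i+1}=M(b_i).$$

Each port occurs in at most $4T+2$ windows. So, if $n$ is large, we can greedily choose any prescribed number of windows such that no two of them visit a common city and none contains a port of an edge of $F_H\cup F_M$. Since $F_H$ and $F_M$ meet all cycles, we have:

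(5.1.4) The ports of a non-empty set of $H$-edges of a chosen window do not form a union of cities. The same holds for $M$-edges.

Suppose that a chosen window repeats a port. Then it runs through a whole alternating cycle $Z$ of the graph $H\cup M$ on the ports. Put $H_1=H\mathbin{\triangle}Z$ and $M_1=M\mathbin{\triangle}Z$. Properties (5.1.1) and (5.1.2) are clear, and (5.1.3) follows from (5.1.4). So we may assume that no chosen window repeats a port.

*Step 2. Links.* Consider a part $a_p,b_p,\dots,a_q,b_q$ of a window, $p<q$. Its *core* is the alternating path $b_p,a_{p+1},\dots,a_q$. We call the part *$H$-closed* if $a_p$ and $b_q$ are joined by a path consisting of pairs of $I$ and $M$-edges of the core. We call it *$M$-closed* if $b_p$ and $a_q$ are joined by a path consisting of pairs of $I$ and $H$-edges of the core.

In each window define positions $0=p_0<p_1<\dots<p_T$ by the rule

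$$p_{s+1}=\begin{cases}p_s+2&\text{if } I(a_{p_s})=b_{p_s+1},\\ p_s+1&\text{otherwise.}\end{cases}$$

The part from $p_s$ to $p_{s+1}$ is the $s$-th *link* of the window. It is *long* in the first case and *short* in the second. We claim:

(5.1.5) No link is $H$-closed. Of any two consecutive links, at least one is not $M$-closed.

Consider a link starting at position $p$. If it is short, a path from $a_p$ to $b_{p+1}$ would have to use the $M$-edge of the core. The four ports would then form a union of cities, contrary to (5.1.4). If it is long, the path from $a_p$ begins with $a_p,b_{p+1},a_{p+2}$. By (5.1.4) it cannot go next to $b_{p+2}$. To reach $b_{p+2}$ it would have to use the other $M$-edge, and the six ports would form a union of cities. So no link is $H$-closed.

A short link is not $M$-closed, by (5.1.4). Suppose that a long link is $M$-closed. The path cannot use $a_{p+1}b_{p+1}$, because $I(b_{p+1})=a_p$. Hence $I(a_{p+2})=b_p\ne b_{p+3}$, and the next link is short. This proves (5.1.5).

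*Step 3. Making the windows uniform.* We call $s=0,\dots,T$ the *stations*. Let $h(u,s)=a(u,s)b(u,s)$ be the $H$-edge at position $p_s$ of the window $u$. For ports $x,y$ of different $H$-edges, write $x\sim y$ if

$$w(xy)+w\big(H(x)H(y)\big)\ge w\big(xH(x)\big)+w\big(yH(y)\big).$$

This relation is symmetric, and $x\sim y$ is equivalent to $H(x)\sim H(y)$.

If we start with enough windows, the pigeonhole principle and Ramsey's theorem let us keep $2T$ of them with two properties. First, whether the $s$-th link is $M$-closed does not depend on the window. Second, every station $s$ is assigned one of two types:

- *straight*, in which case $a(u,s)\sim b(v,s)$ for all $u\ne v$;
- *crossed*, in which case $a(u,s)\sim a(v,s)$ and $b(u,s)\sim b(v,s)$ for all $u\ne v$.

The third outcome of Ramsey's theorem would be that no two of the edges $h(u,s)$ are exchangeable. It is excluded because $H$ is $t$-flexible.

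*Step 4. A necklace.* A *necklace* is a cyclic sequence of at least two links from distinct windows, with the ends of the $i$-th core named $x_i,y_i$ so that $y_i\sim x_{i+1}$ for all $i$. We claim that there is a necklace in which some link is not $M$-closed.

Let $p<q$ be stations such that all stations strictly between them are straight. Take distinct windows $u_p,\dots,u_{q-1}$, and take the $s$-th link of $u_s$ for each $s$. Consecutive cores are joined by the relations $a(u_{s-1},s)\sim b(u_s,s)$. We call this a *chain* from $b(u_p,p)$ to $a(u_{q-1},q)$. If $q\ge p+2$, the first and the last window may be any two distinct windows, and by (5.1.5) the chain has a link which is not $M$-closed.

Suppose that there are at least three crossed stations. By (5.1.5) there are two successive crossed stations $p<q$ such that some link between them is not $M$-closed. Take two chains from $p$ to $q$ on disjoint sets of windows. Their initial ports are related and so are their final ports. Hence they form the required necklace.

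Otherwise there are $4t$ consecutive straight stations. Take every second one of them, and at each of these $2t$ stations take one edge $h(u,s)$, using distinct windows. Among the first $t$ edges there are two exchangeable ones, $h(u,p)$ and $h(v,q)$ with $p<q$. Among the last $t$ there are two more, $h(u',p')$ and $h(v',q')$ with $p'<q'$.

If $b(u,p)\sim a(v,q)$, then a chain from $b(u,p)$ to $a(v,q)$ is the required necklace. The same applies if $b(u',p')\sim a(v',q')$. In the remaining case

$$b(u,p)\sim b(v,q)\qquad\text{and}\qquad a(u',p')\sim a(v',q').$$

We then take a chain from $b(u,p)$ to $a(u',p')$ and a chain from $b(v,q)$ to $a(v',q')$ on disjoint sets of windows. They use at most $8t$ windows, and together they form the required necklace.

*Step 5. The new matchings.* Fix such a necklace. To obtain $M_1$ from $M$, remove the $M$-edges of the cores, and add the $H$-edges of the cores and the *joining edges* $y_ix_{i+1}$. To obtain $H_1$ from $H$, remove all $H$-edges of the links, and add the $M$-edges of the cores and the joining edges $H(y_i)H(x_{i+1})$. Both are perfect matchings, and the sum of their weights exceeds $w(H)+w(M)$ by

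$$\sum_i\Big(w(y_ix_{i+1})+w\big(H(y_i)H(x_{i+1})\big)-w\big(y_iH(y_i)\big)-w\big(x_{i+1}H(x_{i+1})\big)\Big)\ge0.$$

This gives (5.1.1). There are at most $2T$ links, each with at most three $H$-edges and two $M$-edges, which gives (5.1.2).

Suppose that a cycle of $H_1$ or of $M_1$ consists of added edges only. By (5.1.4) it uses a joining edge. Different windows share no city. So, having entered a link by a joining edge, the cycle stays in this link until it leaves by the other joining edge. It therefore passes through every link. For $H_1$ this means that all links are $H$-closed, and for $M_1$ that all links are $M$-closed. Both statements are false, and (5.1.3) follows. $\square$

**(5.2) Theorem.** *Let $t=t(r)$ and $K=\max\{K(t),4r^2\}$. In every instance of matching rank at most $r$ the following statements hold.*

*(i) If $M$ is a perfect matching of maximum weight with at most $t$ cycles, then some optimal tour $H$ satisfies $|M\setminus H|\le K$.*

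*(ii) Every $K$-optimal tour is optimal.*

*Proof.* (i) Choose an optimal tour $H$ with $|H\cap M|$ as large as possible, and suppose that $|M\setminus H|>K$. Contract $H\cap M$. In the contracted instance $H$ is an optimal tour and $M$ has maximum weight, so both are $t$-flexible by Lemma 3.1. Apply Lemma 5.1. Since $w(M')\le w(M)$, the tour $H'$ is optimal. It contains an edge of $M$, so undoing the contraction contradicts the choice of $H$.

(ii) Suppose that $M$ is a $K$-optimal tour which is not optimal. Among the tours heavier than $M$ choose $H$ with the largest $|H\cap M|$ and, subject to this, with the largest weight. Then $|M\setminus H|>K$. Contract $H\cap M$. In the contracted instance every tour heavier than $M$ is disjoint from $M$, the tour $H$ is optimal, and $M$ is $K$-optimal. Lemmas 3.1 and 5.1 give tours $H',M'$, both meeting $M$, with $w(H')+w(M')>2w(M)$. One of them is heavier than $M$, a contradiction. $\square$

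Theorem 1.2 follows from (ii) and (2.1).

## 6. Constructing an Optimal Circuit

By Theorem 5.2(i), exhaustive search near $M$ finds an optimal tour in $n^{O(K)}$ operations. We now make the exponent independent of $r$. The point is that, thanks to Lemma 4.2, we need not control the order in which the modified edges occur along $M$.

We use the following result of Naor, Schulman and Srinivasan [12]. For fixed $q$ one can construct, in $O(n\log n)$ time, a *$q$-perfect family* of $O(\log n)$ maps $\{1,\dots,n\}\to\{1,\dots,q\}$. This means that every set of at most $q$ elements is mapped injectively by some member of the family.

**(6.1) The algorithm.**

**Input:** an instance of matching rank at most $r$.

**Output:** an optimal tour.

**Algorithm:** Let $t$ and $K$ be as in Theorem 5.2. We may assume that $n>2K$, since otherwise we can try all tours.

1. Compute a perfect matching $M$ of maximum weight. While $M$ has at least $t$ cycles, take one edge from each of $t$ cycles, find an exchangeable pair among them, and exchange it.

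2. Compute the set $F$ of Lemma 4.2 for $M$ and $k=K$. Let $F^*$ be the union of all connected sets of at most $K$ edges of $M$ which meet $F$. Call a city *special* if it is incident with an edge of $F^*$. Call the components of the multigraph $M\setminus F^*$, including isolated cities, the *gaps*. Number the two ports of each city by 1 and 2.

3. For every map $\chi$ of a $2K$-perfect family on the cities, color the ports as follows and perform Step 4. Each port of a special city receives a color of its own. Any other port is colored by the triple consisting of the gap of its city, the value of $\chi$ on its city, and its number.

4. A *scheme* consists of an integer $0\le m\le K$, a permutation $\pi$ of $\{1,\dots,m\}$ without fixed points, and $2m$ distinct colors $c_1,c_1',\dots,c_m,c_m'$. A *realization* of the scheme is a perfect matching
$$\big(M\setminus\{x_iy_i:\ i\le m\}\big)\cup\{y_ix_{\pi(i)}:\ i\le m\},$$
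where $x_iy_i\in M$, the port $x_i$ has color $c_i$, and $y_i$ has color $c_i'$. For every scheme which has a realization, find a heaviest realization $N$ and compute $N'$ by Lemma 4.2. Record $N'$ if it is a tour.

5. Output the heaviest recorded tour.

**(6.2) Theorem.** *Let us fix $r$. For every instance with $n$ cities and matching rank at most $r$, Algorithm 6.1 computes an optimal tour using $O(n^3\log n)$ operations. For rational weights all the numbers involved have polynomial size.*

*Proof.* We begin with the complexity. A perfect matching of maximum weight can be found in $O(n^3)$ operations by a strongly polynomial algorithm [15, Chapter 26]. The exchanges of Step 1 exist by Lemma 3.1. They keep the weight maximal, and there are fewer than $n$ of them.

The numbers of special cities, gaps, colors and schemes are bounded in terms of $r$. The colors of a scheme are distinct, so the chosen ports are automatically distinct, and the cycles of $\pi$ can be treated separately. For one cycle, fix one port $x_i$ in at most $2n$ ways. Choosing the other ports optimally is then a longest path problem in a layered graph with at most $K$ layers of at most $2n$ vertices, which takes $O(n^2)$ operations. So each $\chi$ costs $O(n^3)$ operations. After Step 1 we only form and compare signed sums of $O(n)$ weights.

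Now we prove correctness. By Theorem 5.2(i) there is an optimal tour $H$ with $|M\setminus H|\le K$. Say that a port is *moved* by a perfect matching if its $M$-edge is not in that matching. Some $\chi$ is injective on the cities of the ports moved by $H$. For this $\chi$ the moved ports have distinct colors, so $H$ realizes a scheme. Let $N$ be the realization of this scheme found in Step 4. Then $w(N')\ge w(N)\ge w(H)$, and by Lemma 4.2 it remains to show that $N^+$ is connected.

The common scheme gives a color-preserving bijection $x\mapsto\tilde x$ from the ports moved by $H$ to those moved by $N$. It takes $H\setminus M$ to $N\setminus M$. By the choice of the colors and of $\chi$ we have:

(6.2.1) The ports $x$ and $\tilde x$ lie in the same gap, and they coincide if one of them belongs to a special city.

(6.2.2) If $\tilde x$ and $\tilde y$ form a city, then so do $x$ and $y$.

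By (6.2.1), $H$ and $N$ omit the same edges of $F^*$. A run which is not free lies in $F^*$. Hence $H$ and $N$ have the same non-free runs; let $D$ be their union. Call the components of $M\setminus D$ the *regions*. Every gap lies in a region, so $x$ and $\tilde x$ lie in the same region.

A region without edges is a single city, which is active neither for $H$ nor for $N$. A region $R$ with an edge contains active cities for each of the two matchings, because that edge is either retained or lies in a free run. The cities of $R$ which are active for $N$ lie in one component of $N^+$, because all the edges of $R$ omitted by $N$ belong to free runs. Denote this component by $[R]$.

For every port $x$ define a component $\lambda(x)$ of $N^+$ as follows. If $x$ is moved by $H$, let $\lambda(x)$ be the component containing the city of $\tilde x$. Otherwise let $\lambda(x)=[R]$, where $R$ is the region of $x$. Every component of $N^+$ is a value of $\lambda$. Indeed, each city either contains a port $\tilde x$ or is active for $N$, and each region with an edge contains a port not moved by $H$.

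We check that $\lambda(x)=\lambda(y)$ whenever $xy\in H\cup I$.

- If $xy\in H\setminus M$, then $\tilde x\tilde y\in N$.
- If $xy\in H\cap M$, or if $xy$ is a city neither of whose ports is moved by $H$, then both values are $[R]$ for the same region $R$.
- Let $xy$ be a city of a region $R$, and suppose that $H$ moves $x$ but not $y$. By (6.2.2) the city of $\tilde x$ is active for $N$. So both values are $[R]$.
- Let $xy$ be a city of a region $R$, and suppose that $H$ moves both ports. Either $\tilde x\tilde y$ is a city, or by (6.2.2) the cities of $\tilde x$ and $\tilde y$ are both active for $N$. In the latter case both values are $[R]$.

Since $H$ is a tour, $\lambda$ is constant. Hence $N^+$ is connected and $N'$ is an optimal tour. $\square$

Together with (2.1), this proves Theorem 1.1.

## 7. Matrices of Small Matching Rank

We use the following theorem of Dress [8], in the form given in [6, Theorem 4.1]. Suppose that the tight span of a finite metric space has dimension at most $d$, where $d\geq 1$. Let $Z$ be a set of $2(d+1)$ points and let $\iota$ be an involution of $Z$ without fixed points. Then there is a permutation $\sigma\ne\iota$ of $Z$ without fixed points such that

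$$\sum_{z\in Z}\operatorname{dist}(z,\sigma z)\ge\sum_{z\in Z}\operatorname{dist}(z,\iota z).$$

The permutation $\sigma$ may have odd cycles, so this does not immediately bound the matching rank.

**(7.1) Proof of Corollary 1.4.** By Theorems 1.1 and 1.2 it suffices to bound, in each case, the size of a rigid matching $\{a_ib_i\}$.

(i) Apply Dress's theorem to every set of $d+1$ edges of the matching, with $\iota$ interchanging $a_i$ and $b_i$. Regard $\sigma$ as a permutation of the symbols $a_1,b_1,\dots,a_{d+1},b_{d+1}$. If the matching is large, Ramsey's theorem gives $2(d+1)$ edges such that one $\sigma$ serves for any $d+1$ of them. Split these edges into $d+1$ consecutive blocks of two. A *transversal* is a choice of one edge from each block.

In each block $p$, name the two indices $i,i'$ in a uniformly random order, independently for different blocks, and put

$$a_p^0=a_i,\qquad b_p^1=b_i,\qquad a_p^1=a_{i'},\qquad b_p^0=b_{i'}.$$

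As $z$ runs over the symbols, the pairs $z^0(\iota z)^1$ are the $2(d+1)$ chosen edges. The pairs $z^0(\sigma z)^1$ form a different perfect matching of the same points.

The expected length of $z^0(\sigma z)^1$ is the mean of $\operatorname{dist}(z,\sigma z)$ over all transversals. Indeed, if $\sigma z=\iota z$, both numbers are the mean length of the two edges of a block. Otherwise the two ends are independent and uniformly distributed. The same holds with $\iota$ in place of $\sigma$. Averaging Dress's inequality over the transversals, we see that the new matching is on average at least as heavy as the old one. This contradicts rigidity.

(ii) Consider directed paths $a\to b$ and $a'\to b'$ in a tree. Comparing the contributions of each tree edge, we get

$$\operatorname{dist}(a,b')+\operatorname{dist}(a',b)\ge\operatorname{dist}(a,b)+\operatorname{dist}(a',b'),$$

unless the paths *conflict*, that is, traverse a common edge in opposite directions.

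Four paths cannot conflict pairwise. If they did, they would have a common vertex $v$ by the Helly property of subtrees. Any two would share an edge at $v$ and would traverse all their common edges in opposite directions. Each edge at $v$ would then lie on at most two of the paths. A path has at most two edges at $v$, so it could conflict with at most two others.

In a rigid matching for a sum of $d$ tree metrics, any two of the paths $a_i\to b_i$ conflict in one of the trees. Color the pair by such a tree. There is no monochromatic set of four, so Ramsey's theorem bounds the size of the matching.

(iii) Take the negatives of the costs as weights, and let $\Gamma$ be the graph of the pairs of smallest cost. If $a_ia_j$ and $b_ib_j$ are both edges of $\Gamma$, then $a_ib_i$ and $a_jb_j$ are exchangeable. So in a rigid matching one of these two pairs is a non-edge, for all $i\ne j$. Color $\{i,j\}$ by the one that is. A monochromatic set of $d+1$ indices would give an independent set of size $d+1$, so Ramsey's theorem applies again. $\square$

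## 8. Other Notions of Rank

**(8.1) Proof of Theorem 1.3.** By the hypothesis, for every $n$ there is an $n\times n$ matrix $A=(a_{ij})$ with $\rho(A)\le r$ whose unique optimal assignment is the diagonal. The diagonal stays optimal if its entries are lowered by a small $\delta>0$. Linear programming duality then gives numbers $u_i,v_j$ with $u_i+v_i=a_{ii}-\delta$ and $u_i+v_j\ge a_{ij}$ for $i\ne j$. Replacing $a_{ij}$ by $a_{ij}-u_i-v_j-\delta$, we may assume that the diagonal of $A$ is zero and that all other entries are at most $-\delta$. For rational $A$ this normalization takes polynomial time.

For a permutation $g$, let $A_g$ be the matrix obtained by permuting the columns of $A$ so that the zeros stand at the positions $(i,g(i))$.

Take an odd $n>\max\{k,2\}$. Let $g_1(i)=i+1$ and $g_2(i)=i+2$ modulo $n$. These are Hamiltonian circuits without common edges. No other permutation uses only their edges, since $g(i)=i+2$ forces $g(i+1)=i+3$. Put $\epsilon=\delta/(2n)$ and

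$$W=\max\{A_{g_1},\,A_{g_2}+\epsilon\},$$

where $\epsilon$ is added to every entry. Then $\rho(W)\le2r$. The circuit $g_1$ has weight $0$, the circuit $g_2$ has weight $n\epsilon$, and every other circuit has weight at most $n\epsilon-\delta<0$. So $g_1$ is $k$-optimal but not optimal.

For the second assertion we use Plesník's theorem [14] that the Hamiltonian Circuit Problem is NP-complete for directed graphs with all in-degrees and out-degrees at most 2. By König's edge coloring theorem, the edges of such a graph split into two partial permutations. Extend them to permutations $g_1,g_2$. Let $B_s$ be the matrix $A_{g_s}$ with 1 subtracted from every row on which the $s$-th partial permutation is undefined. The matrix $W=\max\{B_1,B_2\}$ satisfies $\rho(W)\le2r$. It is zero on the edges of the graph and negative elsewhere. So the graph is Hamiltonian if and only if the largest weight of a circuit is $0$. $\square$

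## 9. Remarks

Contraction does not increase the matching rank. Therefore Theorems 1.1 and 1.2 remain true for circuits required to contain any given system of vertex-disjoint paths.

Applying Theorem 1.1 to $-W$, we solve exactly the minimization problem for matrices of the form $w_{ij}=\min_s\{h_i^s+v_j^s\}$ with a fixed number of terms. These matrices are discussed at the end of [2]. Neither the representation nor any centering condition is needed.

Our constants come from Ramsey's theorem for subsets of size up to $2r$, and they are far too large for practical use. We do not know whether $k$ in Theorem 1.2 can be taken polynomial in $r$. We also do not know whether bounded tropical rank makes other problems tractable, for example the weighted 3-Dimensional Matching Problem with perimeter weights considered in [2].
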